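\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,url}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{conj}[thm]{Conjecture}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exm}[thm]{Example}

\newcommand{\RR}{\mathbb R}
\newcommand{\iprod}[2]{\langle #1,#2\rangle}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\one}{\mathbf 1}

\begin{document}
\title{The refined \v{S}id\'ak--Khatri inequality beyond slabs and its asymptotically sharp constant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Assouline, Chor and Sadovsky showed that the Gaussian measure satisfies $\gamma(\conv\{K\cup T\})\gamma(K\cap T)\ge\gamma(K)\gamma(T)$ when $K$ is an origin-symmetric convex set and $T$ is a symmetric slab. We prove that for arbitrary origin-symmetric convex sets in $\RR^d$ the best constant in this inequality is asymptotic to $\binom{d}{\lfloor d/2\rfloor}^{-1}$, is within a factor $2$ of this value for every $d$, and equals $1/2$ in the plane. The same number is the best constant in the correlation inequality for such sets over all even log-concave probability densities. The lower bounds use the recently proved (B) theorem for uniform measures; the order of magnitude $\sqrt d\,2^{-d}$ is obtained without it.
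\end{abstract}

\section{Introduction}
Let $X_1,\dots,X_n$ be zero-mean jointly Gaussian random variables, and for $s\in(0,\infty]^n$ write
\[
P(s)=\Pr(|X_i|\le s_i\ \forall i\in[n]).
\]
A classical inequality of \v{S}id\'ak \cite{Si} and Khatri \cite{Kh} bounds $P(s)$ from below by the product of the marginal probabilities. Assouline, Chor and Sadovsky \cite{ACS} refined it. With $\vee$ and $\wedge$ denoting the coordinatewise maximum and minimum, their result says that
\[
P(s\vee t)\,P(s\wedge t)\ge P(s)\,P(t)
\]
provided that only one coordinate of $t$ is finite. They also gave a planar example which shows that some restriction is needed. We determine, up to a factor tending to $1$, how much is lost when $t$ constrains a $d$-dimensional family of variables. Throughout,
\[
\beta_d=\binom{d}{\lfloor d/2\rfloor}\sim 2^d\sqrt{\frac{2}{\pi d}} .
\]

\begin{thm}\label{thm:prob}
Let $c_d$ be the largest constant $c$ such that
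\begin{equation}\label{eq:prob}
P(s\vee t)\,P(s\wedge t)\ge c\,P(s)\,P(t)
\end{equation}
for all $n$, all zero-mean jointly Gaussian $X_1,\dots,X_n$, and all $s,t\in(0,\infty]^n$ for which the variables $\{X_i: t_i<\infty\}$ span a space of dimension at most $d$. Then $c_2=\frac12$,
\[
\frac1{2\beta_d}\le c_d\le\frac1{\beta_d}\quad\text{for every }d,\qquad\text{and}\qquad \lim_{d\to\infty}\beta_d\,c_d=1 .
\]
\end{thm}

The refined \v{S}id\'ak--Khatri inequality is the statement $c_1=1$. As in \cite{ACS}, we work with a geometric form of \eqref{eq:prob}, in which $s\vee t$ becomes a convex hull. In this form the constant turns out not to depend on the measure.

\begin{thm}\label{thm:measures}
Let $\mu$ be a measure on $\RR^d$ with an even quasi-concave density, and let $K,T\subseteq\RR^d$ be origin-symmetric convex sets. Then
\begin{equation}\label{eq:geom}
\mu(\conv\{K\cup T\})\,\mu(K\cap T)\ge c\,\mu(K)\,\mu(T)
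\end{equation}
holds with $c=c_d$. This constant is optimal for every such $\mu$ whose density is continuous and positive at the origin, in particular for the Gaussian and the Lebesgue measures. Moreover, $c_d$ is the largest constant for which
\begin{equation}\label{eq:corr}
\mu(K\cap T)\ge c_d\,\mu(K)\,\mu(T)
\end{equation}
holds for all such $K,T$ and all probability measures $\mu$ on $\RR^d$ with an even log-concave density.
\end{thm}

Thus Theorem \ref{thm:prob} also measures how badly the Gaussian correlation inequality can fail for an even log-concave measure. The upper bound on $c_d$ comes from two thin boxes (Example \ref{ex:boxes}). The main work is in the lower bounds, which we prove for the volume $|\cdot|$.

\begin{thm}\label{thm:volume}
Let $K,T\subset\RR^d$ be origin-symmetric convex bodies. Then
\[
|\conv\{K\cup T\}|\,|K\cap T|\ge\frac{\kappa}{\beta_d}\,|K|\,|T|,
\]
where one may take
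\begin{enumerate}
\item[(a)] $\kappa=\frac12$ for every $d$;
\item[(b)] $\kappa=1-A\,d^{-1/2}(\log d)^{3/2}$ for $d\ge2$, with an absolute constant $A$;
\item[(c)] $\kappa=1$ for $d=2$.
\end{enumerate}
\end{thm}

Parts (a) and (b), and hence the corresponding bounds in Theorem \ref{thm:prob}, rely on the (B) theorem for uniform measures (Theorem \ref{thm:B}), which is proved in the recent preprints \cite{OAI,LLSY}. Remark \ref{rem:noB} gives $c_d\ge\frac1{12}\sqrt d\,2^{-d}$ from classical tools alone.

We do not determine $c_d$ exactly for any $d\ge3$, but we expect that the boxes are always extremal.

\begin{conj}
For every $d$, $c_d=1/\beta_d$.
\end{conj}

\section{Background}
We write $[n]=\{1,\dots,n\}$, and $\gamma_d$ is the standard Gaussian measure on $\RR^d$. A convex body is a compact convex set with non-empty interior. If $K$ is an origin-symmetric convex body, then $h_K$ is its support function and $\|\cdot\|_K$ is the norm with unit ball $K$. A function $\varphi\ge0$ is quasi-concave if all the sets $\{\varphi>r\}$ are convex. Binomial coefficients with real entries are defined through the Gamma function.

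Let $K,T\subset\RR^d$ be origin-symmetric convex bodies. The convolution of their indicators is even and log-concave, so it is largest at the origin:
\begin{equation}\label{eq:conv}
\one_K*\one_T\le|K\cap T|\,\one_{K+T}.
\end{equation}
Integration gives $|K+T|\,|K\cap T|\ge|K|\,|T|$, an inequality that goes back to Rogers and Shephard \cite{RS}. For the Gaussian measure, Schechtman, Schlumprecht and Zinn \cite{SSZ} proved that
\[
\gamma_d\big((K+T)/\sqrt2\big)\,\gamma_d\big(\sqrt2(K\cap T)\big)\ge\gamma_d(K)\gamma_d(T).
\]
Tehranchi \cite{Te} conjectured that both dilations can be dropped, which would strengthen Royen's Gaussian correlation inequality \cite{Ro}. The unconditional case was settled in \cite{ACS}, and the full conjecture by Milman, Nakamura and Tsuji \cite{MNT}. Al-Ghattas and Gamarnik \cite{AG} gave another proof.

For the convex hull, \cite[Theorem 3]{ACS} gives \eqref{eq:geom} with $\mu=\gamma_d$ and $c=1$ when $T$ is a slab, while \cite[Example 14]{ACS} shows that $c_2<1$. Since $K+T\subseteq2\conv\{K\cup T\}$, each of the inequalities for Minkowski sums above yields \eqref{eq:geom}, for its own measure, with $c=2^{-d}$. We know of no better bound in the literature, even for the volume. That argument uses only the subset $\frac12K+\frac12T$ of the convex hull. We use all the sets $\lambda K+(1-\lambda)T$, and show that the convolutions they carry have little overlap once their parameters are much more than $1/d$ apart.

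Besides the Brunn--Minkowski and Pr\'ekopa--Leindler inequalities, we need two known results.

\begin{thm}[(B) theorem for uniform measures]\label{thm:B}
If $K,T\subset\RR^d$ are origin-symmetric convex bodies, then $t\mapsto|e^tK\cap T|$ is log-concave on $\RR$.
\end{thm}

The Gaussian and the unconditional versions of this statement are due to Cordero-Erausquin, Fradelizi and Maurey \cite{CFM}, and the planar case is in \cite{BLYZ,LB}. In general it follows from the logarithmic Brunn--Minkowski inequality, conjectured in \cite{BLYZ} and proved in \cite{OAI}. Liu, Lu, Sun and Yang \cite[Section 6]{LLSY} prove that $t\mapsto\max_z|T\cap(e^tK+z)|$ is log-concave for all convex bodies, and by \eqref{eq:conv} this also contains Theorem \ref{thm:B}.

The second result is the one-dimensional case of the continuous four functions theorem; see \cite{AD} for the discrete original.

\begin{thm}[{\cite[Theorem 2.1]{KR}}]\label{thm:KR}
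If measurable functions $g_1,\dots,g_4\ge0$ on $(0,\infty)$ satisfy $g_1(r)g_2(r')\le g_3(r\vee r')g_4(r\wedge r')$ for all $r,r'$, then $\int g_1\int g_2\le\int g_3\int g_4$.
\end{thm}

We now connect the three settings of the introduction. Theorem \ref{thm:KR} is also used to pass from sets to quasi-concave functions in \cite[Section 9]{MNT}, and our second step follows \cite[Lemma 9]{ACS}.

\begin{prop}\label{prop:equiv}
For $d\ge1$ and $c>0$ the following are equivalent.
\begin{enumerate}
\item[(i)] Inequality \eqref{eq:geom} holds for the volume and all origin-symmetric convex bodies in $\RR^d$.
\item[(ii)] Inequality \eqref{eq:geom} holds for every measure with an even quasi-concave density and all origin-symmetric convex sets in $\RR^d$.
\item[(iii)] Inequality \eqref{eq:prob} holds under the assumptions of Theorem \ref{thm:prob}.
\end{enumerate}
\end{prop}

\begin{proof}
Assume (i). It extends to all bounded origin-symmetric convex sets, by taking closures when both have positive volume, and trivially otherwise. Let $\varphi$ be the density of $\mu$, $S_r=\{\varphi>r\}$ and $C=\conv\{K\cup T\}$. By monotone convergence we may assume that $K$ and $T$ are bounded. Applying (i) to $K\cap S_r$ and $T\cap S_{r'}$ gives
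\[
c\,|K\cap S_r|\,|T\cap S_{r'}|\le|K\cap T\cap S_{r\vee r'}|\,|C\cap S_{r\wedge r'}| .
\]
As $\mu(M)=\int_0^\infty|M\cap S_r|\,dr$ for every measurable $M$, Theorem \ref{thm:KR} gives (ii).

Assume (ii). Write $X_i=\iprod{Y}{u_i}$, where $Y$ is a standard Gaussian vector in $\RR^d\times\RR^m$ and $u_i\in\RR^d\times\{0\}$ whenever $t_i<\infty$. The constraints $s$, $t$ and $s\vee t$ define origin-symmetric convex sets of the form $K$, $T_1\times\RR^m$ and $R_1\times\RR^m$, and the last of these contains the other two. For $z>0$ let
\[
K_z=\big\{y\in\RR^d:\ \gamma_m(\{y':(y,y')\in K\})>z\big\}.
\]
This set is origin-symmetric, is convex by the Pr\'ekopa--Leindler inequality, and lies in $R_1$. Hence (ii) gives $\gamma_d(R_1)\gamma_d(K_z\cap T_1)\ge c\,\gamma_d(K_z)\gamma_d(T_1)$. Integrating over $z\in(0,1)$, we obtain \eqref{eq:prob}.

Assume (iii). By approximation it suffices to prove (i) for polytopes. Let $u_1,\dots,u_n$ list the facet normals of $K$, of $T$ and of $C$. Take $Y\sim\gamma_d$, $X_i=\iprod{Y}{u_i}$, $s_i=\varepsilon h_K(u_i)$ and $t_i=\varepsilon h_T(u_i)$. Since $h_C=h_K\vee h_T$, inequality \eqref{eq:prob} reads
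\[
\gamma_d(\varepsilon C)\,\gamma_d(\varepsilon(K\cap T))\ge c\,\gamma_d(\varepsilon K)\,\gamma_d(\varepsilon T).
\]
Divide by $\varepsilon^{2d}$ and let $\varepsilon\to0$.
\end{proof}

\section{Proofs}
\subsection{The constant $c_d$ and its upper bound}

\begin{proof}[Proof of Theorem \ref{thm:measures}]
By Proposition \ref{prop:equiv}, inequality \eqref{eq:geom} holds with $c=c_d$, and this constant is optimal for the volume. If the density of $\mu$ is continuous and positive at $0$, then \eqref{eq:geom} for $\varepsilon K$ and $\varepsilon T$ gives, as $\varepsilon\to0$, the inequality for the volume with the same constant. So $c_d$ is optimal for $\mu$ too. Finally, \eqref{eq:corr} follows from \eqref{eq:geom}, and for the uniform probability measure on $\conv\{K\cup T\}$ it is exactly the inequality for the volume.
\end{proof}

The next example is a higher-dimensional version of the crossed rectangles of \cite{ACS}.

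\begin{exm}\label{ex:boxes}
For an integer $1\le k\le d$ and $0<\varepsilon<1$, let
\[
K=[-1,1]^k\times[-\varepsilon,\varepsilon]^{d-k},\qquad T=[-\varepsilon,\varepsilon]^k\times[-1,1]^{d-k}.
\]
Then $|K|\,|T|/|K\cap T|=2^d$. As $\varepsilon\to0$, the convex hull decreases to the set of $(x,y)\in\RR^k\times\RR^{d-k}$ with $\|x\|_\infty+\|y\|_\infty\le1$, whose volume is
\[
2^d\int_0^1kr^{k-1}(1-r)^{d-k}\,dr=2^d\binom dk^{-1}.
\]
Taking $k=\lceil d/2\rceil$ gives $c_d\le1/\beta_d$.
\end{exm}

Theorem \ref{thm:prob} follows from this example, Proposition \ref{prop:equiv} and Theorem \ref{thm:volume}. It remains to prove the latter.

\subsection{A lower bound in every dimension}
From now on $K,T\subset\RR^d$ are origin-symmetric convex bodies, and
\[
C=\conv\{K\cup T\},\qquad L=K\cap T,\qquad N=\frac{|K|\,|T|}{|L|}.
\]
Our aim is to bound $N$ by a multiple of $|C|$.

The function $\psi(t)=\log|e^tK\cap T|$ is concave by Theorem \ref{thm:B}. It is non-decreasing, and $\psi(t)-dt=\log|K\cap e^{-t}T|$ is non-increasing. So $\psi$ has a supporting line at $0$ with some slope $l\in[0,d]$. With $k=d-l$, which need not be an integer, homogeneity gives
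\begin{equation}\label{eq:support}
|aK\cap bT|\le a^lb^k|L|\qquad\text{for all }a,b>0.
\end{equation}
For $\lambda\in(0,1)$ define
\[
w(\lambda)=\lambda^l(1-\lambda)^k|L|,\qquad f_\lambda=\frac{\one_{\lambda K}*\one_{(1-\lambda)T}}{w(\lambda)},\qquad F=\int_0^1f_\lambda\,d\lambda .
\]

\begin{lem}\label{lem:overlap}
For $0<\lambda\le\lambda'<1$ we have $0\le f_\lambda\le\one_C$, and
\[
\int_{\RR^d}f_\lambda=N\lambda^k(1-\lambda)^l,\qquad \int_{\RR^d}f_\lambda f_{\lambda'}\le N\lambda^k(1-\lambda')^l .
\]
\end{lem}

\begin{proof}
The pointwise bound follows from \eqref{eq:conv}, \eqref{eq:support} and the inclusion $\lambda K+(1-\lambda)T\subseteq C$. The numerator of $f_\lambda$ has integral $\lambda^d(1-\lambda)^d|K|\,|T|$, which gives the identity.

For the last inequality we regroup a fourfold convolution, as one does with additive energies. If $g_1,\dots,g_4$ are even, then $\int(g_1*g_2)(g_3*g_4)=(g_1*g_2*g_3*g_4)(0)$ does not depend on their order. Therefore
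\begin{align*}
w(\lambda)w(\lambda')\int f_\lambda f_{\lambda'}
&=\int\big(\one_{\lambda K}*\one_{(1-\lambda')T}\big)\big(\one_{\lambda'K}*\one_{(1-\lambda)T}\big)\\
&\le\lambda^d(1-\lambda')^d\,|K|\,|T|\,\big|\lambda'K\cap(1-\lambda)T\big|,
\end{align*}
where \eqref{eq:conv} was applied to the second factor. By \eqref{eq:support} the last volume is at most $(\lambda')^l(1-\lambda)^k|L|$. Dividing by $w(\lambda)w(\lambda')$ proves the claim.
\end{proof}

We also record that
\begin{equation}\label{eq:binom}
\binom dk\le\binom d{d/2}\le\frac{d+2}{d+1}\,\beta_d .
\end{equation}
The first inequality holds because $\Gamma$ is log-convex. The second is trivial for even $d$. For $d=2m+1$, the bound $\Gamma(m+2)^2\le\Gamma(m+\frac32)\Gamma(m+\frac52)$ gives
\[
\frac1{\beta_d}\binom d{d/2}=\frac{\Gamma(m+2)^2}{(m+1)\Gamma(m+\frac32)^2}\le\frac{m+\frac32}{m+1}=\frac{d+2}{d+1}.
\]

\begin{proof}[Proof of Theorem \ref{thm:volume}(a)]
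By Lemma \ref{lem:overlap},
\begin{equation}\label{eq:mass}
\int F=N\,\frac{\Gamma(k+1)\Gamma(l+1)}{\Gamma(d+2)}=\frac{N}{(d+1)\binom dk},
\end{equation}
and
\[
\int F^2\le2N\iint_{0<\lambda<\lambda'<1}\lambda^k(1-\lambda')^l\,d\lambda\,d\lambda'
=2N\,\frac{\Gamma(k+1)\Gamma(l+1)}{\Gamma(d+3)}=\frac2{d+2}\int F .
\]
Since $F$ vanishes outside $C$, we have $(\int F)^2\le|C|\int F^2$, and so $\int F\le\frac2{d+2}|C|$. Now \eqref{eq:mass} and \eqref{eq:binom} give $N\le2\beta_d|C|$.
\end{proof}

\begin{rem}\label{rem:noB}
The order of $c_d$ can be found without Theorem \ref{thm:B}. By the Brunn--Minkowski inequality, $|aK\cap bT|^{1/d}$ is concave in $(a,b)$. It is also monotone and $1$-homogeneous, so $|aK\cap bT|\le(\theta a+(1-\theta)b)^d|L|$ for some $\theta\in[0,1]$. Exchanging $K$ and $T$ if needed, we may assume $\theta\le\frac12$. Let $p_\lambda$ be the probability density proportional to $\one_{\lambda K}*\one_{(1-\lambda)T}$. For $\lambda\le\lambda'$ in $I=[\frac12,\frac12+\frac1{4\sqrt d}]$, the regrouping in Lemma \ref{lem:overlap} gives
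\[
N\int p_\lambda p_{\lambda'}\le\Big(\frac\theta{1-\lambda}+\frac{1-\theta}{\lambda'}\Big)^d\le\Big(\frac1{2(1-\lambda)}+\frac1{2\lambda'}\Big)^d\le2^de^{3/8-d(\lambda'-\lambda)} .
\]
In the last step we used $\frac1{1-x}\le1+x+2x^2$ and $\frac1{1+x}\le1-x+x^2$ for $0\le x\le\frac1{2\sqrt d}$. The average $p$ of $p_\lambda$ over $I$ is a probability density on $C$, so
\[
\frac N{|C|}\le N\int p^2\le 2^de^{3/8}\cdot\frac{8}{\sqrt d}.
\]
Hence $c_d\ge\frac1{12}\sqrt d\,2^{-d}$.
\end{rem}

\begin{rem}
For the volume, the same argument covers the Firey sums, defined by $h_{K+_pT}^p=h_K^p+h_T^p$ for $1<p<\infty$. Let $\frac1p+\frac1q=1$ and $m=d/q$. The body $K+_pT$ contains $\lambda^{1/q}K+(1-\lambda)^{1/q}T$. If $\lambda$ and $1-\lambda$ are replaced by these coefficients in the definitions of $w$ and $f_\lambda$, then Lemma \ref{lem:overlap} holds with $K+_pT$, $k/q$, $l/q$ in place of $C$, $k$, $l$. The proof of (a) then gives
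\[
|K+_pT|\,|K\cap T|\ge\frac{m+2}{2m+2}\binom m{m/2}^{-1}|K|\,|T| .
\]
For even $d$, the boxes of Example \ref{ex:boxes} show that the constant cannot exceed $\binom m{m/2}^{-1}$. As $p\to1$ we recover the Rogers--Shephard bound.
\end{rem}

\subsection{The asymptotically sharp bound}
The Cauchy--Schwarz inequality costs a factor $2$, as it does in capacity estimates for hitting probabilities \cite{BPP}. To remove this factor, observe that in the limit of Example \ref{ex:boxes} the function $F$ equals $1-\|x\|_C$ on $C$, and that
\begin{equation}\label{eq:cone}
\int_C(1-\|x\|_C)\,dx=\frac{|C|}{d+1}.
\end{equation}
We show that for any pair which does at least as well as the boxes, $F$ is essentially bounded by this cone function.

In this subsection $d$ is larger than a suitable absolute constant, and
\[
\rho=\sqrt{\frac{\log d}{d}},\qquad\tau=12\rho\le\frac12,\qquad\delta=\tau\rho,\qquad J_j=\Big[\frac12-j\rho,\frac12+j\rho\Big].
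\]

\begin{lem}\label{lem:local}
Assume that $N\ge\beta_d|C|$. Then for all $x\in C$ and $\lambda_0\in J_2$,
\[
\int_{\lambda_0-\delta}^{\lambda_0+\delta}f_\lambda(x)\,d\lambda\le d^{300\tau}\,(1-\|x\|_C).
\]
\end{lem}

We first deduce the theorem. Lemma \ref{lem:local} controls pairs of nearby parameters, and Lemma \ref{lem:overlap} controls all other pairs.

\begin{proof}[Proof of Theorem \ref{thm:volume}(b)]
Small dimensions are covered by enlarging $A$. We may assume that $N\ge\beta_d|C|$, since otherwise there is nothing to prove. In particular, $2^{-d}N\ge|C|/(d+1)$.

Put $\theta=k/d$. Lemma \ref{lem:overlap} gives $N\theta^k(1-\theta)^l\le|C|$, by continuity if $\theta\in\{0,1\}$. Pinsker's inequality $\theta\log\frac\theta\lambda+(1-\theta)\log\frac{1-\theta}{1-\lambda}\ge2(\lambda-\theta)^2$ then yields
\begin{equation}\label{eq:pinsker}
\int f_\lambda=N\lambda^k(1-\lambda)^l\le|C|\,e^{-2d(\lambda-\theta)^2}.
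\end{equation}
At $\lambda=\frac12$ the left side is at least $d^{-2}|C|$, so $|\theta-\frac12|\le\rho$. It follows that $l\ge d/3$, and that $\int f_\lambda\le d^{-2}|C|$ for $\lambda\notin J_2$. Setting $\Phi=\int_{J_2}f_\lambda\,d\lambda$, we get
\begin{equation}\label{eq:trunc}
\int F\le\int\Phi+d^{-2}|C| .
\end{equation}

Let $E(x)$ be the integral of $f_\lambda(x)f_{\lambda'}(x)$ over the pairs $\lambda,\lambda'\in J_2$ with $|\lambda-\lambda'|>\delta$. If $\lambda'>\lambda+\delta$, then Lemma \ref{lem:overlap} and \eqref{eq:pinsker} give
\[
\int f_\lambda f_{\lambda'}\le|C|\Big(\frac{1-\lambda'}{1-\lambda}\Big)^l\le|C|\,e^{-\delta d/3}=d^{-4}|C| .
\]
So $\int E\le d^{-4}|C|$, and $\int_C\sqrt E\le d^{-2}|C|$ by the Cauchy--Schwarz inequality.

Write $\Phi(x)^2$ as a double integral and apply Lemma \ref{lem:local} to the remaining pairs. For $x\in C$ this gives $\Phi(x)^2\le d^{300\tau}(1-\|x\|_C)\Phi(x)+E(x)$, and hence
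\[
\Phi(x)\le d^{300\tau}(1-\|x\|_C)+\sqrt{E(x)} .
\]
We integrate over $C$ and use \eqref{eq:mass}, \eqref{eq:cone} and \eqref{eq:trunc}:
\[
\frac N{(d+1)\binom dk}\le\Big(\frac{d^{300\tau}}{d+1}+\frac2{d^2}\Big)|C| .
\]
Since $d^{300\tau}=1+O(\rho\log d)$, inequality \eqref{eq:binom} gives $N\le(1+O(\rho\log d))\,\beta_d|C|$, as required.
\end{proof}

The proof of Lemma \ref{lem:local} rests on a slicing inequality, which is the source of the factor $1-\|x\|_C$. Fix $x\in C$ and a unit vector $u$ with $\iprod xu=\|x\|_C\,h_C(u)$. Let
\[
L_\lambda=\lambda K\cap(1-\lambda)T,\qquad g(\lambda,r)=\big|\{y\in L_\lambda:\iprod yu=r\}\big|_{d-1}.
\]

\begin{lem}\label{lem:slice}
Let $I\subset(0,1)$ be a closed interval, and let $g^*$ be a measurable function with $g(\lambda,r)\le g^*(r)$ for all $\lambda\in I$ and $r\in\RR$. Then
\[
\int_I\big(\one_{\lambda K}*\one_{(1-\lambda)T}\big)(x)\,d\lambda\le(1-\|x\|_C)\int_\RR g^* .
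\]
\end{lem}

\begin{proof}
The left side is the volume of the convex set
\[
S=\{(y,\lambda)\in\RR^d\times I:\ y\in\lambda K,\ x-y\in(1-\lambda)T\}.
\]
Put $h=h_C(u)$ and $\xi=\lambda-\iprod yu/h$. On $S$ we have $\iprod yu\le\lambda h$ and $\iprod{x-y}u\le(1-\lambda)h$, that is,
\[
0\le\xi\le1-\|x\|_C .
\]
The map $(y,\lambda)\mapsto(y,\xi)$ preserves volume. It therefore suffices to show that $\int G\le\int g^*$ for each fixed $\xi$, where
\[
G(r)=|M(r)|_{d-1},\qquad M(r)=\{y:\ \iprod yu=r,\ (y,\xi+r/h)\in S\}.
\]

Let $(y,\lambda),(y',\lambda')\in S$ and $\bar\lambda=\frac12(\lambda+\lambda')\in I$. By symmetry and convexity,
\[
\frac{y-y'}2\in\bar\lambda K\qquad\text{and}\qquad\frac{y-y'}2=\frac{(x-y')-(x-y)}2\in(1-\bar\lambda)T .
\]
So if $M(r)$ and $M(r')$ are non-empty, then $\frac12(M(r)-M(r'))$ lies in the section of $L_{\bar\lambda}$ at height $\frac12(r-r')$, where $\bar\lambda=\xi+\frac{r+r'}{2h}\in I$. The Brunn--Minkowski inequality gives
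\[
\sqrt{G(r)G(r')}\le g^*\Big(\frac{r-r'}2\Big)\qquad\text{for all }r,r'\in\RR .
\]
The Pr\'ekopa--Leindler inequality, applied to $G(\cdot)$ and $G(-\,\cdot)$, now gives $\int G\le\int g^*$.
\end{proof}

It remains to check that the sections of $L_\lambda$ hardly change on an interval of length $2\delta$.

\begin{proof}[Proof of Lemma \ref{lem:local}]
We begin with crude bounds on $J_3$. Put $v=2^{-d}|L|$. Integrating \eqref{eq:conv} for $\lambda K$ and $(1-\lambda)T$ gives $|L_\lambda|\,|C|\ge(\lambda(1-\lambda))^dN|L|$. Since $N\ge2^d|C|/(d+1)$, for $\lambda\in J_3$ we have
\[
|L_\lambda|\ge\frac{(4\lambda(1-\lambda))^d}{d+1}\,v\ge\frac{(1-36\rho^2)^d}{d+1}\,v\ge d^{-74}v .
\]
Moreover $|L_\lambda|\le w(\lambda)$ by \eqref{eq:support}, and $w(\lambda)w(1-\lambda)=(\lambda(1-\lambda))^d|L|^2\le v^2$. As $J_3$ is symmetric about $\frac12$, we conclude that
\begin{equation}\label{eq:crude}
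d^{-74}v\le|L_\lambda|\le w(\lambda)\le d^{74}v\qquad(\lambda\in J_3).
\end{equation}
The central section of $L_\lambda$ is its largest section parallel to $u^\perp$, and $L_\lambda$ contains a double cone over it. Thus
\[
\frac2d\,h_{L_\lambda}(u)\,g(\lambda,0)\le|L_\lambda|\le2h_{L_\lambda}(u)\,g(\lambda,0).
\]
For $\lambda\in J_3$ we also have $\frac14L\subseteq L_\lambda\subseteq L$. Together with \eqref{eq:crude} this gives
\begin{equation}\label{eq:sections}
g(\lambda,r)\le g(\lambda,0)\le4d^{149}g(\lambda',0)\le d^{150}g(\lambda',0)\qquad(\lambda,\lambda'\in J_3,\ r\in\RR).
\end{equation}

Log-concavity improves these bounds on the short interval $I=[\lambda_0-\delta,\lambda_0+\delta]\subset J_3$. Given $\lambda\in I$, define $\lambda_1$ and $\lambda_2$ by
\[
\lambda_0=(1-\tau)\lambda+\tau\lambda_1,\qquad\lambda=(1-\tau)\lambda_0+\tau\lambda_2 .
\]
Both points are within $\delta/\tau=\rho$ of $\lambda_0$, so they lie in $J_3$. The set $\{(\lambda,y):y\in L_\lambda\}$ is convex, so $g$ is jointly log-concave. By \eqref{eq:sections},
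\[
g(\lambda_0,(1-\tau)r)\ge g(\lambda,r)^{1-\tau}g(\lambda_1,0)^\tau\ge d^{-150\tau}g(\lambda,r).
\]
Hence Lemma \ref{lem:slice} applies with $g^*(r)=d^{150\tau}g(\lambda_0,(1-\tau)r)$, whose integral is $d^{150\tau}|L_{\lambda_0}|/(1-\tau)$. The function $w$ is also log-concave, so by \eqref{eq:crude},
\[
w(\lambda)\ge w(\lambda_0)^{1-\tau}w(\lambda_2)^\tau\ge d^{-148\tau}w(\lambda_0)\ge d^{-148\tau}|L_{\lambda_0}|\qquad(\lambda\in I).
\]
Altogether,
\[
\int_If_\lambda(x)\,d\lambda\le\frac{d^{298\tau}}{1-\tau}\,(1-\|x\|_C),
\]
and $1/(1-\tau)\le e^{2\tau}\le d^{2\tau}$.
\end{proof}

\subsection{The plane}
Here only the planar case of Theorem \ref{thm:B} is needed.

\begin{proof}[Proof of Theorem \ref{thm:volume}(c)]
If one body contains the other, then $|C|\,|L|=|K|\,|T|$. Otherwise
\[
a=\max\{t:tK\subseteq T\}<1<b=\min\{t:T\subseteq tK\}.
\]
Choose $p\in\partial(aK)\cap\partial T$, and let $q\in T$ have the largest distance $H$ from the line $\RR p$. The segment $[-p,p]$ is a longest chord of $T$ in its direction, so $|T|\le4\|p\|_2H$. The body $C$ contains the parallelogram with vertices $\pm p/a$ and $\pm q$, whose area is $2\|p\|_2H/a$. Thus $|T|\le2a|C|$. Exchanging the roles of $K$ and $T$ gives $|K|\le2|C|/b$.

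The function $t\mapsto|tK\cap T|/t$ equals $a|K|$ at $t=a$ and $|T|/b$ at $t=b$. Both values are at least $|K|\,|T|/(2|C|)$. By Theorem \ref{thm:B} this function is log-concave in $\log t$, so the same lower bound holds at $t=1$. This is the claim, as $\beta_2=2$.
\end{proof}

\end{document}
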